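\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smcal}{\mathsf{SMCal}}
\newcommand{\reg}{\mathsf{Reg}}
\newcommand{\oal}{\mathsf{OAL}}
\newcommand{\comp}{\mathsf{Comp}}

\title{Swap Multicalibration of Elicitable Properties via Running Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
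Swap multicalibration asks that, among the rounds sharing any one forecast, no
hypothesis from a given class be correlated with the forecaster's residuals. Hu,
Luo, Senapati, and Sharan \cite{HLSS26} proved that an online agnostic learner
with $\tilde\cO(\sqrt n)$ regret suffices to obtain $\ell_r$-swap
multicalibration error $\tilde\cO(T^{\frac1{r+1}})$ with high probability, for
every $r\ge2$ and every elicitable property with a Lipschitz identification
function. Their proof uses a second-order experts algorithm, an auxiliary fine
grid, and four applications of Freedman's inequality over dyadic scales.

In this paper, we give a short and elementary proof of their theorem in its full
generality, with the same oracle and the same assumptions. Our forecaster keeps
two running averages per prediction value and hedges against the first-order
change in its own error. The analysis consists of one Taylor expansion and one
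application of Markov's inequality, with no experts algorithm, no second grid,
and no union bound. The resulting bound is also slightly stronger: the
confidence term $T^{\frac1{r+1}}(\log\frac1\delta)^{\frac r2}$ becomes an
additive $\log\frac1\delta$.
\end{abstract}

\section{Introduction}

A forecast is most useful when it can be taken at face value. \emph{Calibration}
\cite{Daw82} formalizes this by asking that the outcomes following a forecast
$p$ average to $p$. Such an average can conceal large biases on parts of the
population, so \emph{multicalibration} \cite{HKRR18} imposes the requirement
under every test in a rich class. \emph{Swap multicalibration} \cite{GKR23}
further allows the test to change with the forecast. Fast online rates for this
last notion are now known, and the goal of this paper is to derive them with as
little machinery as possible.

\subsection{Online Swap Multicalibration and Property Elicitation}

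In each round $t\in[T]$, a forecaster sees a context $x_t\in\cX$, predicts
$p_t\in[0,1]$, and then sees a label $y_t\in\cY\subseteq[0,1]$. The prediction
estimates a property $\Gamma$ of the label's distribution, such as its mean or a
quantile. Noarov and Roth \cite{NR23} showed that, under mild conditions, the
properties that can be multicalibrated are exactly the \emph{elicitable} ones,
meaning the minimizers of expected losses. Under regularity conditions, such a
property has an \emph{identification function} \cite{SPWZ14}: a residual
$V:[0,1]\times\cY\to[-1,1]$ such that $\E_{y\sim Y}[V(p,y)]$ vanishes exactly at
$p=\Gamma(Y)$. Examples are $V(p,y)=p-y$ for the mean and
$V(p,y)=\mathbb I[y\le p]-\tau$ for the $\tau$-quantile.

We call the set of rounds with $p_t=p$ a \emph{bucket}, and write $n_p$ for its
size. For $\cF\subseteq[-1,1]^{\cX}$ and $r\ge1$, the $\ell_r$-swap
multicalibration error of \cite{HLSS26} is
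\begin{equation}\label{eq:smcal}
\smcal_{\Gamma,r}(\cF):=\sum_{p:\,n_p>0}n_p\,\sup_{f\in\cF}
\Bigl|\frac1{n_p}\sum_{t:\,p_t=p}f(x_t)V(p_t,y_t)\Bigr|^r .
\end{equation}

\subsection{Related Work}

Garg, Jung, Reingold, and Roth \cite{GJRR24} obtained $\ell_2$ error
$\tilde\cO(T^{3/4})$ for means and quantiles with an oracle-efficient algorithm.
Luo, Senapati, and Sharan \cite{LSS25} reached $\tilde\cO(T^{1/3})$ for means and
linear classes. Hu et al.\ \cite{HLSS26} then proved the general theorem, which
has since been used as a black box for sample complexity bounds \cite{CLNR26}.
Theirs is the only proof of the full statement that we know of. Shorter
arguments are available for neighboring problems:
\begin{itemize}[leftmargin=*]
\item For means without contexts, Foster and Hart \cite{FH21,FH23} control the
$\ell_2$ error by hedging against the running average of each bucket. Our proof
descends most directly from theirs.
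\item Farina and Perdomo \cite{FP26} reduce multicalibration of vector-valued
means to online learning in a few lines. To reach the optimal $\ell_1$ rate they
use the second-order experts algorithm of \cite{CLW21}, which is also the
subroutine of \cite{HLSS26}.
\item For binary labels and a finite class of tests, Okoroafor \cite{Oko26a}
bounds the bias of each test in terms of its squared mass, using exponential
weights over the tests with a Bernstein correction. In \cite{Oko26b} he treats
$\ell_1$-swap multicalibration of means from i.i.d.\ samples, with one learner
per prediction value.
\end{itemize}
Table~\ref{tab:comparison} lists the online results next to their main tools.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Work & Property & Guarantee & Main tool\\
\midrule
\cite{FH23} & Mean & $\ell_2$, no contexts & Running averages\\
\cite{LSS25} & Mean & $\ell_2$-swap, linear $\cF$ & Contextual swap regret\\
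\cite{FP26} & Vector mean & $\ell_1$-swap & Second-order experts\\
\cite{Oko26a} & Mean & Second-order, finite class & Corrected exponential weights\\
\cite{HLSS26} & Elicitable & $\ell_r$-swap, oracle for $\cF$ & Second-order experts\\
This paper & Elicitable & $\ell_r$-swap, oracle for $\cF$ & Running averages\\
\bottomrule
\end{tabular}
\caption{Online guarantees and the tools behind them.}
\label{tab:comparison}
\end{table}

The contrast between the first row and the fifth suggests a question:
\begin{center}
\emph{Are running averages already enough for every elicitable property, every
exponent $r$,\\ and every class with an online agnostic learner?}
\end{center}

\subsection{Contributions}

We show that they are. As in \cite{HLSS26}, the class $\cF$ is accessed only
through the following oracle.

\begin{definition}[Online agnostic learner]\label{def:oal}
An online agnostic learner ($\oal$) holds a test function $q_s:\cX\to[-1,1]$ at
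step $s$, and updates it on receiving a pair
$(x_s,\kappa_s)\in\cX\times[-1,1]$. It has regret $\reg(\cF,n)\ge0$ if, for
every $n$ and every input sequence,
\[
\sup_{f\in\cF}\sum_{s=1}^n f(x_s)\kappa_s\le\sum_{s=1}^n q_s(x_s)\kappa_s+\reg(\cF,n).
\]
\end{definition}

Our main result is Theorem~\ref{thm:main}, which allows regret of order
$n^\alpha$ for any $\alpha\in[0,1)$ and yields every bound in the main theorem
of Hu et al.\ \cite[Theorem~3]{HLSS26}. The case $\alpha=\frac12$ reads as
follows.

\begin{theorem}\label{thm:intro}
Let $\Gamma$ have a $\rho$-Lipschitz identification function
(Assumption~\ref{ass:V}), and suppose $\reg(\cF,n)\le K\sqrt n$ for all
$n\in[T]$. For each fixed $r\ge2$, Algorithm~\ref{alg:main} guarantees, with
probability at least $1-\delta$,
\[
\smcal_{\Gamma,r}(\cF)=\cO\Bigl(\bigl(\rho^r+K^r+\log(eT)\bigr)T^{\frac1{r+1}}+\log\tfrac1\delta\Bigr).
\]
The algorithm does not need to know $\rho$, $K$, or $\delta$.
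\end{theorem}

The proof occupies Sections~\ref{sec:hedge} and~\ref{sec:proof} and invokes no
outside result beyond textbook inequalities. Each round of the algorithm
evaluates $\cO(\log T)$ test functions and updates two learners.

\begin{remark}[Scope]
We prove the guarantee of \cite{HLSS26} for a simpler forecaster, and do not
reanalyze theirs. Their proof passes through a deviation bound for every
individual bucket \cite[Lemma~3]{HLSS26}. The theorem does not need that bound,
and we do not prove it. Working directly with the sum over buckets is the main
source of our simplification.
\end{remark}

\section{Technical Overview}

\subsection{Warm up with $r=2$ and no contexts}

Let $\cF=\{1\}$ and predict on a grid of $N$ points. If $m_i$ is the average
residual in bucket $i$, the error is $\sum_i n_im_i^2$. Suppose that a bucket
with average $m$ receives its $k$-th residual $v$. The error then changes by
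exactly
\begin{equation}\label{eq:warmup}
2mv-m^2+\frac{(v-m)^2}{k}.
\end{equation}
The last term is harmonic, and totals $\cO(N\log T)$ over the whole run. To
control the first term, we randomize between two adjacent grid points at which
$m_i$ changes sign. This gives $\E[mv]\le\eps\,\E|m|$, where $\eps=\rho/N$.

The negative term $-m^2$ pays for what remains. Half of it absorbs the
discretization error, because $2\eps|m|\le\frac12m^2+2\eps^2$. The other half
absorbs the random fluctuations, because $(2mv-m^2)^2=\cO(m^2)$. The error is
therefore $\cO(N\log T+T\eps^2+\log\frac1\delta)$, and $N\approx T^{1/3}$ gives
the desired rate.

Identity \eqref{eq:warmup} is a form of the online variance update behind
calibeating \cite{FH23}. Hu et al.\ set that approach aside as not readily
extending beyond means. However, once we average the \emph{residuals} in place
of the labels, the identity involves no scoring rule and holds for any $V$.

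\subsection{Contexts and general exponents}

To handle contexts, we give each bucket two learners, one for each sign of the
correlation. Up to regret, they replace the supremum over $\cF$ in
\eqref{eq:smcal} by two running averages. To handle $r>2$, we replace $m^2$ by
$|m|^r/r$ and \eqref{eq:warmup} by Taylor's theorem. The negative term is now of
order $|m|^r$, while the fluctuations have second moment of order
$|m|^{2r-2}\le|m|^r$. The same cancellation therefore takes place.

\begin{remark}[Origin of the ingredients]
The pair of learners in each bucket and the final summation of their regrets
come from \cite{HLSS26}, who build on \cite{OKK25}. Randomizing across a sign
change goes back to Foster \cite{Fos99}; see also \cite{FH21,GJNPR22}. Playing
against the gradient of a potential is a standard method \cite{CL06}, and so is
charging variance to curvature \cite{KT08}. In multicalibration, Okoroafor
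\cite{Oko26a} charges both the grid error and the variance to a quadratic
offset, and Proposition~\ref{prop:hedge} is the analogue of his grid-oracle
lemma. What we add is the observation that the $\ell_r$ error of the learners is
itself a suitable potential. It supplies both the hedging weights and the
offset, so no weights have to be learned.
\end{remark}

\section{Preliminaries}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, and $\sigma$ always ranges
over $\{\pm1\}$. Logarithms are natural. Constants in $\cO(\cdot)$ depend only
on $r$, and $\tilde\cO(\cdot)$ also hides powers of $\log T$.

\subsection{Problem Setting}

At the start of round $t$, an adaptive adversary chooses a context $x_t$ and a
distribution $Y_t$ on $\cY$, and discloses $x_t$. The forecaster draws $p_t$
from the grid $\{z_i=i/N:i\in[N]\}$. The label $y_t\sim Y_t$ is drawn
independently of this draw and is then disclosed. We write $\E_t$ for
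expectation given the first $t-1$ rounds and $(x_t,Y_t)$, and set
$V(p,Y):=\E_{y\sim Y}[V(p,y)]$. Besides $|V|\le1$, we use only the following
condition from \cite{HLSS26}.

\begin{assumption}\label{ass:V}
For every $t$, the function $V(\cdot,Y_t)$ is $\rho$-Lipschitz on $[0,1]$, and
$V(0,Y_t)\le0\le V(1,Y_t)$.
\end{assumption}

\subsection{Regret Minimization}\label{sec:regret}

As in \cite{HLSS26}, the learner of Definition~\ref{def:oal} is deterministic
and its bound holds at every $n$. Neither convention is restrictive. By
linearity, a randomized learner can be replaced by its expected prediction. A
learner tuned to a fixed horizon satisfies its bound on every prefix, as one
sees by padding the input with $\kappa_s=0$. Restarting it with horizons
$1,2,4,\dots$ thus preserves a bound $Kn^\alpha$ up to a factor $1+\log_2n$.

\section{Algorithm}

Fix $r\ge2$ and put $\eps:=\rho/N$, which appears only in the analysis. Let
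\[
\phi(m):=\frac{|m|^r}{r},\qquad\text{so that}\qquad
\phi'(m)=\operatorname{sgn}(m)|m|^{r-1}
\quad\text{and}\quad 0\le\phi''\le r-1\ \text{ on }[-1,1].
\]
In Algorithm~\ref{alg:main}, the number $m_{i,\sigma}\in[-1,1]$ is the average
gain of $\oal_{i,\sigma}$ over the $n_i$ rounds in which $z_i$ has been
predicted so far.

\begin{algorithm}[htb]
\caption{Swap Multicalibration via Running Averages}\label{alg:main}
\textbf{Initialize:} for all $i\in[N]$ and $\sigma\in\{\pm1\}$, set $n_i=0$ and
$m_{i,\sigma}=0$, and start a learner $\oal_{i,\sigma}$, whose current test
function is denoted by $q_{i,\sigma}$.

\textbf{For} $t=1,\dots,T$:
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item Receive $x_t$. For $i\in[N]$, define
$a_i:=\sum_\sigma\phi'(m_{i,\sigma})\,\sigma\,q_{i,\sigma}(x_t)$.
\item If $a_1\ge0$, set $i_t=1$. Otherwise, if $a_N\le0$, set $i_t=N$.
Otherwise, find by binary search an index $j$ with $a_j<0\le a_{j+1}$, and set
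$i_t=j$ with probability $\frac{a_{j+1}}{a_{j+1}-a_j}$ and $i_t=j+1$ with the
remaining probability.
\item Predict $p_t=z_{i_t}$ and observe $y_t$.
\item Let $i=i_t$ and increase $n_i$ by one. For each $\sigma$, set
\[
g_{t,\sigma}:=\sigma\,q_{i,\sigma}(x_t)V(p_t,y_t),\qquad
m_{i,\sigma}\leftarrow m_{i,\sigma}+\frac{g_{t,\sigma}-m_{i,\sigma}}{n_i},
\]
and then pass $(x_t,\sigma V(p_t,y_t))$ to $\oal_{i,\sigma}$.
\end{enumerate}
\end{algorithm}

\subsection{Hedging on the Grid}\label{sec:hedge}

\begin{proposition}\label{prop:hedge}
In every round $t$, we have $\E_t[a_{i_t}V(p_t,y_t)]\le\eps\,\E_t|a_{i_t}|$.
\end{proposition}

\begin{proof}
Let $v_i:=V(z_i,Y_t)$. Since $i_t$ and $y_t$ are conditionally independent, the
left side equals $\E_t[a_{i_t}v_{i_t}]$. We apply Assumption~\ref{ass:V} to the
three cases of Step~2. In the first, $a_1\ge0$ and $v_1\le V(0,Y_t)+\eps\le\eps$.
In the second, $a_N\le0\le v_N$. In the third, the probabilities make
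$\E_t[a_{i_t}]=0$, so
$\E_t[a_{i_t}v_{i_t}]=\E_t[a_{i_t}(v_{i_t}-v_j)]\le\eps\,\E_t|a_{i_t}|$.
\end{proof}

\subsection{Achieving Oracle-Efficient Swap Multicalibration}\label{sec:proof}

Let $\Psi_t$ be the value of $\sum_{i,\sigma}n_i\,\phi(m_{i,\sigma})$ after round
$t$, so that $\Psi_0=0$.

\begin{lemma}\label{lem:potential}
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Psi_T\le4rN\log(eT)+T(4\eps)^r+18\log\tfrac1\delta .
\]
\end{lemma}

\begin{proof}
Let $m_{t,\sigma}$ be the value of $m_{i_t,\sigma}$ before the update in round
$t$, and let $k_t$ be the value of $n_{i_t}$ after it. With $a_{i_t}$ as computed
in that round, define
\[
B_t:=\sum_\sigma|m_{t,\sigma}|^r,\qquad D_t:=a_{i_t}V(p_t,y_t)-\tfrac12B_t .
\]

\noindent\textbf{Bounding $\Psi_T$ by $\sum_tD_t$.}
For $m,g\in[-1,1]$ and $k\ge1$, Taylor's theorem gives
\begin{align*}
k\,\phi\Bigl(m+\frac{g-m}k\Bigr)-(k-1)\phi(m)
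&\le\phi(m)+\phi'(m)(g-m)+\frac{(r-1)(g-m)^2}{2k}\\
&\le\phi'(m)\,g-\frac{|m|^r}2+\frac{2r}k ,
\end{align*}
where the second line uses $\phi(m)-m\phi'(m)=-(1-\frac1r)|m|^r$. Take
$(m,g,k)=(m_{t,\sigma},g_{t,\sigma},k_t)$ and sum over $\sigma$ to get
$\Psi_t-\Psi_{t-1}\le D_t+4r/k_t$. Within each bucket, $k_t$ runs through
$1,2,3,\dots$, and hence
\begin{equation}\label{eq:telescope}
\Psi_T\le\sum_{t=1}^TD_t+4rN\log(eT).
\end{equation}

\noindent\textbf{Bounding the first two moments of $D_t$.}
We have $|a_{i_t}|\le\sum_\sigma|m_{t,\sigma}|^{r-1}$. For all $u\ge0$, we also
have $4\eps\,u^{r-1}\le\max(4\eps,u)^r\le(4\eps)^r+u^r$. Together these give
$\eps|a_{i_t}|\le(4\eps)^r+\frac14B_t$, so Proposition~\ref{prop:hedge} yields
\begin{equation}\label{eq:mean}
\E_t[D_t]\le(4\eps)^r-\tfrac14\E_t[B_t].
\end{equation}
Moreover, $|D_t|\le\frac32\sum_\sigma|m_{t,\sigma}|^{r-1}\le3$. By
Cauchy--Schwarz and $2r-2\ge r$,
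\begin{equation}\label{eq:square}
D_t^2\le\tfrac92\sum_\sigma|m_{t,\sigma}|^{2r-2}\le\tfrac92B_t .
\end{equation}

\noindent\textbf{Bounding $\sum_tD_t$.}
Let $\lambda=\frac1{18}$. The $B_t$ terms in \eqref{eq:mean} and
\eqref{eq:square} then cancel, leaving $\E_t[D_t+\lambda D_t^2]\le(4\eps)^r$.
Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E_t\bigl[e^{\lambda D_t}\bigr]\le1+\lambda(4\eps)^r\le e^{\lambda(4\eps)^r}.
\]
The tower rule gives $\E[e^{\lambda\sum_tD_t}]\le e^{\lambda T(4\eps)^r}$. By
Markov's inequality, $\sum_tD_t\le T(4\eps)^r+18\log\frac1\delta$ with
probability at least $1-\delta$. Substituting this into \eqref{eq:telescope}
proves the lemma.
\end{proof}

It remains to add the regret of the learners.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:V} hold, and suppose that $\reg(\cF,n)\le Kn^\alpha$ for
all $n\in[T]$, where $\alpha\in[0,1)$. Fix $r\ge1$ and $\delta\in(0,1)$. If
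$r\ge2$, then Algorithm~\ref{alg:main} with $N=\lceil T^{\frac1{r+1}}\rceil$
guarantees, with probability at least $1-\delta$,
\[
\smcal_{\Gamma,r}(\cF)=\cO\Bigl(\bigl(\rho^r+K^r+\log(eT)\bigr)T^{\frac1{r+1}}
+K^r\,T^{1-\frac{(1-\alpha)r^2}{r+1}}+\log\tfrac1\delta\Bigr).
\]
If $r\in[1,2)$, then the algorithm for exponent $2$ guarantees, with probability
at least $1-\delta$,
\[
\smcal_{\Gamma,r}(\cF)=\cO\Bigl(\bigl(\rho^r+K^r+(\log(eT))^{\frac r2}\bigr)T^{1-\frac r3}
+K^r\,T^{1-\frac{2r(1-\alpha)}3}+T^{1-\frac r2}\bigl(\log\tfrac1\delta\bigr)^{\frac r2}\Bigr).
\]
\end{theorem}

\begin{proof}
Here $n_i$ and $m_{i,\sigma}$ denote final values, and $i$ ranges over the
nonempty buckets. The learner $\oal_{i,\sigma}$ was updated on exactly the $n_i$
rounds with $i_t=i$, and its total gain on them is $n_im_{i,\sigma}$.
Definition~\ref{def:oal} therefore gives
\[
e_i:=\sup_{f\in\cF}\Bigl|\frac1{n_i}\sum_{t:\,i_t=i}f(x_t)V(p_t,y_t)\Bigr|
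=\max_\sigma\sup_{f\in\cF}\frac1{n_i}\sum_{t:\,i_t=i}f(x_t)\,\sigma V(p_t,y_t)
\le\max_\sigma|m_{i,\sigma}|+Kn_i^{\alpha-1}.
\]
Let $r\ge2$ and $\beta:=1-r(1-\alpha)<1$. From $(u+v)^r\le2^{r-1}(u^r+v^r)$ we get
\[
\smcal_{\Gamma,r}(\cF)=\sum_in_ie_i^r\le2^{r-1}\Bigl(r\Psi_T+K^r\sum_in_i^\beta\Bigr).
\]
If $\beta\le0$, then $\sum_in_i^\beta\le N$. If $0<\beta<1$, then concavity gives
\[
\sum_in_i^\beta\le N^{1-\beta}T^\beta\le2\,T^{1-\frac{(1-\alpha)r^2}{r+1}}.
\]
The first claim now follows from Lemma~\ref{lem:potential}, because
$N\le2T^{\frac1{r+1}}$ and $T\eps^r\le\rho^rT^{\frac1{r+1}}$.

For $r\in[1,2)$, Jensen's inequality with weights $n_i/T$ gives
$\smcal_{\Gamma,r}(\cF)\le T^{1-\frac r2}\,\smcal_{\Gamma,2}(\cF)^{\frac r2}$.
The second claim follows by inserting the bound for exponent $2$ and using the
subadditivity of $u\mapsto u^{r/2}$.
\end{proof}

To recover \cite[Theorem~3]{HLSS26}, which assumes
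$\reg(\cF,n)=\tilde\cO(n^\alpha\comp(\cF))$ for a complexity measure
$\comp(\cF)$, take $K=\tilde\cO(\comp(\cF))$. The exponent
$1-r+\frac r{r+1}+\frac{\alpha r^2}{r+1}$ stated there equals our
$1-\frac{(1-\alpha)r^2}{r+1}$. When $\alpha\le\frac12$ and $r\ge2$, this exponent
is at most $\frac1{r+1}$, which proves Theorem~\ref{thm:intro}.

\subsection{Bounds for Specific Hypothesis Classes}

Since the oracle is unchanged, the three instantiations in \cite{HLSS26} carry
over. They rest on the following standard regret bounds.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{Finite classes.} Exponential weights has regret
$\cO(\sqrt{n\log|\cF|})$ \cite{CL06}, so we may take $K=\cO(\sqrt{\log|\cF|})$.
\item \textbf{Linear classes.} Let $\cX$ lie in the Euclidean unit ball and let
$\cF=\{\langle\theta,\cdot\rangle:\|\theta\|_2\le1\}$. Online gradient descent
has regret $\cO(\sqrt n)$ \cite{Zin03}, so we may take $K=\cO(1)$.
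\item \textbf{Bounded sequential Rademacher complexity.} Let
\[
\mathfrak R_n(\cF):=\sup_{\mathbf x}\,\E_\xi\sup_{f\in\cF}
\frac1n\sum_{s=1}^n\xi_sf\bigl(\mathbf x_s(\xi_1,\dots,\xi_{s-1})\bigr),
\]
where the $\xi_s$ are independent uniform signs and
$\mathbf x_s:\{\pm1\}^{s-1}\to\cX$. For every horizon $n$ there is a learner,
not necessarily efficient, with expected regret $\cO(n\mathfrak R_n(\cF))$
\cite{RST15}. If $\mathfrak R_n(\cF)=\tilde\cO(\comp(\cF)/\sqrt n)$, then by
Section~\ref{sec:regret} we may take $K=\tilde\cO(\comp(\cF))$.
\end{enumerate}

\begin{corollary}
Under Assumption~\ref{ass:V}, in each of the cases (a)--(c), the bounds of
Theorem~\ref{thm:main} hold with $\alpha=\frac12$ and the stated $K$. For fixed
$\cF$, $\rho$, and $\delta$, the error is thus $\tilde\cO(T^{\frac1{r+1}})$ when
$r\ge2$ and $\tilde\cO(T^{1-\frac r3})$ when $r\in[1,2)$.
\end{corollary}

\end{document}
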